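# 2+p-SAT with $0<p<p_0$: Infinitely Many Steps of Replica Symmetry Breaking at the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random 2+p-SAT, a fraction $p$ of the clauses have three literals and the rest have two. Below a tricritical value $p_0\ge 2/5$, the satisfiability threshold $\alpha_c=1/(1-p)$ is set by the 2-clauses alone, and the satisfiable phase has been thought to be replica symmetric. We prove that, for every $0<p<p_0$, no finite number of steps of replica symmetry breaking gives the limiting entropy at $\alpha_c$. For each $r$ there is an interval of ratios just below $\alpha_c$, depending on $p$ and $r$, on which the formula is satisfiable with high probability but every $r$-step prediction overestimates the number of solutions by an exponential factor. The cause is an instability of very large effective fields, which forces the Parisi parameters to accumulate at zero. For $0<p<2/5$, this happens where a linear time algorithm finds solutions with probability bounded away from zero.

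---

A random satisfiability problem consists of $N$ Boolean variables and $M=\alpha N$ independent clauses, each the OR of a few random literals. Monasson, Zecchina, Kirkpatrick, Selman and Troyansky [1] mixed $(1-p)M$ clauses of length two with $pM$ clauses of length three, in order to follow the passage from the easy problem 2-SAT to the hard problem 3-SAT. They concluded that the mixture behaves like 2-SAT until $p$ reaches a value $p_0$, which they estimated at $0.41$ (see also [2]).

Part of this picture is a theorem. Achlioptas, Kirousis, Kranakis and Krizanc [3] proved that for $p\le 2/5$ the formula is satisfiable with high probability whenever $\alpha<1/(1-p)$. In that range the unit clause algorithm, which runs in linear time, succeeds with probability bounded away from zero.

The other part concerns the number of solutions. According to [1], the replica symmetric (RS) theory gives this number up to the threshold when $p<p_0$, and Figure 1 of that paper plots the resulting entropy at $\alpha_c$. Biroli, Monasson and Weigt [4] likewise conjectured that replica symmetry breaking (RSB) inside the satisfiable phase goes together with a discontinuous transition. For $p=0$ the RS prediction is indeed exact [5].

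We show that $p=0$ is exceptional. For $0<p<p_0$, the RS theory fails near the threshold, and no fixed number of RSB steps repairs it.

The RSB theory of diluted systems is due to Mézard and Parisi [6]. Its finite stages give rigorous upper bounds [7,8], and Panchenko has proved that their infimum is the free energy of K-SAT [9]. For K-SAT, the RS entropy is exact up to the Gibbs uniqueness threshold [10]. For large $K$ it is known to fail near the satisfiability threshold, both at low temperature [11] and for the solutions themselves [12]. Bartha, Sun and Zhang [13] showed that one step is not enough in part of the unsatisfiable phase of regular NAE-SAT. The closest analogue of our result is the theorem of Auffinger, Chen and Zeng [14] that the Sherrington–Kirkpatrick model needs infinitely many steps at zero temperature.

Section I states the results. Section II analyses nearly optimal RSB solutions. Section III tests their stability and completes the proof.

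## I. MIXTURES BELOW THE TRICRITICAL POINT: OVERVIEW OF RESULTS

Write $a=(1-p)\alpha$ and $b=p\alpha$ for the numbers of 2-clauses and 3-clauses per variable. Let $E[S]$ be the number of clauses violated by an assignment $S$, let $\mathcal N$ be the number of solutions, and put

$$
Z=\sum_S e^{-\beta E[S]},\qquad \Phi(a,b,\beta)=\limsup_{N\to\infty}\frac1N\,\mathbb E\ln Z,\qquad s(\alpha)=\lim_{\beta\to\infty}\Phi .
$$

One clause changes $\ln Z$ by at most $\beta$. Thus $\Phi$ is continuous and nonincreasing in $a$ and $b$, and the entropy $s$ is left-continuous. The same observation lets us compute $\Phi$ with Poisson numbers of clauses and independent literals. Since $\mathcal N\le Z$, Azuma's inequality gives $N^{-1}\ln\mathcal N\le s(\alpha)+o(1)$ with high probability, whenever $s(\alpha)$ is finite.

We define $p_0$ as the supremum of those $p$ for which the formula is satisfiable with high probability at every $\alpha<1/(1-p)$. By [3], $p_0\ge2/5$. Throughout, $0<p<p_0$ is fixed and $\alpha_c=1/(1-p)$. By the definition of $p_0$ and the continuity of $\Phi$, there is $b_1>p/(1-p)$ such that

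$$
\Phi(a,b,\beta)\ge0\qquad\text{for } a\le1,\ b\le b_1 \text{ and all }\beta. \tag{1}
$$

We now recall the $r$-step theory. Choose *Parisi parameters* $0<m_1<\dots<m_r<1$. Let $\mathcal S_0=[0,1]$, and let $\mathcal S_{i+1}$ be the compact space of probability laws on $\mathcal S_i$. An auxiliary literal is described by a *survey*, that is, an element of $\mathcal S_r$. It is sampled in $r$ steps, each drawing a point from the law left by the step before. The last step gives a number $x\in[0,1]$, the probability that the literal is false.

For a bounded function $f\ge0$ of finitely many independent literals, set

$$
f_r=f,\qquad f_{i-1}=\big(\mathbb E_i\,f_i^{\,m_i}\big)^{1/m_i},\qquad [\![f]\!]=f_0 ,
$$

where $\mathbb E_i$ averages over step $i$ of all the literals.

A *trial* consists of the Parisi parameters and a law $Q$ on surveys. With $\tau=1-e^{-\beta}$, the cost of a clause whose surveys have laws $Q_1,\dots,Q_k$ is

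$$
c_k(Q_1,\dots,Q_k)=-\mathbb E\ln[\![1-\tau x_1\cdots x_k]\!].
$$

A *star* represents a variable with its clauses. It is a pair of independent weights $z^F,z^T$. Each is a product of Poisson$(a)$ factors $1-\tau x$ and Poisson$(3b/2)$ factors $1-\tau xx'$, where all the literals are distinct and have independent surveys of law $Q$. The value of the trial is

$$
\mathcal P(Q)=\mathbb E\ln[\![z^F+z^T]\!]+a\,c_2(Q,Q)+2b\,c_3(Q,Q,Q). \tag{2}
$$

For $r=0$ this is the RS functional, and $Q$ encodes the distribution of magnetizations. The best $r$-step prediction for the entropy is

$$
s_r(\alpha)=\liminf_{\beta\to\infty}\ \inf\{\mathcal P(Q):\text{trials with at most } r \text{ steps}\}.
$$

The trial may depend on $\beta$, so frozen variables and parameters of order $1/\beta$ are allowed.

**Theorem 1.** *Let $0<p<p_0$. For every $r\ge0$ there is $\delta_r>0$ such that*

$$
s(\alpha)\le s_r(\alpha)-\delta_r\qquad\text{for }\ \alpha_c-\delta_r\le\alpha\le\alpha_c .
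$$

*In particular:*

*(i) If $\alpha_c-\delta_r\le\alpha<\alpha_c$, then with high probability $1\le\mathcal N\le e^{N(s_r(\alpha)-\delta_r/2)}$.*

*(ii) The entropy at the threshold, $s(\alpha_c)=\lim_{\alpha\uparrow\alpha_c}s(\alpha)$, is strictly less than $s_r(\alpha_c)$ for every finite $r$.*

This follows from a statement about trials of arbitrary depth, which shows where the additional steps are needed.

**Theorem 2.** *Let $0<p<p_0$. For every $\mu\in(0,1)$ there is $\delta=\delta(\mu)\in(0,\mu)$ with the following property. If $\alpha_c-\delta\le\alpha\le\alpha_c$ and $\beta\ge1/\delta$, then every trial with no Parisi parameter in $(\delta,\mu]$ satisfies $\mathcal P\ge\Phi+\delta$.*

To deduce Theorem 1, put $\mu_0=1/2$ and $\mu_{i+1}=\delta(\mu_i)$. A trial with at most $r$ steps misses one of the $r+1$ intervals $(\mu_{i+1},\mu_i]$, $0\le i\le r$. We may therefore take $\delta_r=\mu_{r+1}$.

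The mechanism behind Theorem 2 is as follows. A 2-clause passes on a large effective field almost unchanged, so along a chain of implications the field performs a random walk. At $a=1$ these chains are critical, and the steps of the walk have a heavy tail. A 3-clause also continues a chain when its third literal feels a still larger field. This extra branching outweighs the loss of walks that leave the region of large fields. The number of transmitting chains then grows exponentially, which is impossible at an optimal trial.

Counting such chains is the stability test of Kesten and Stigum [15], used for RSB solutions of K-SAT in [16]. Turning an instability into a strictly better interpolation bound is an idea of Toninelli [17], also used in [13]. The balance between branching and loss is of the kind governed by the fractional Hardy inequality [18]. We prove the versions that we need.

## II. ANALYSIS OF THE HIERARCHICAL SOLUTIONS

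### A. Rules for the averages

The bracket $[\![\cdot]\!]$ is monotone and homogeneous. It is multiplicative for functions of disjoint sets of literals. If $0<\mu\le1$ and all the parameters are at least $\mu$, then

$$
[\![f+g]\!]^\mu\le[\![f]\!]^\mu+[\![g]\!]^\mu. \tag{3}
$$

Indeed, this holds before any averaging, and Minkowski's inequality in $L^{m_i/\mu}$ preserves it at step $i$.

To *reweight* by a positive function $z$ means to give step $i$ the density $(z_i/z_{i-1})^{m_i}$. By induction on the steps, the reweighted bracket of $f$ is $[\![zf]\!]/[\![z]\!]$.

The *output* of a star is the literal $x=z^F/(z^F+z^T)$, reweighted by $z^F+z^T$. Its nested conditional laws form a survey, whose law we denote by $\mathcal RQ$. This law is symmetric under $x\to1-x$. Since a star may be empty, it gives mass at least $e^{-2a-3b}$ to the *trivial* survey, for which $x\equiv1/2$.

Outputs can be used as inputs of further stars or of a final clause, so as to form a tree. The successive reweightings then combine into one reweighting by the partition function $z$ of the tree. For each leaf, $z$ is a combination of $x$ and $1-x$ with nonnegative coefficients. Hence:

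$$
\text{moving } \ln\frac{x}{1-x} \text{ at one leaf by at most } d \text{ changes } \ln z \text{ and } \ln[\![z]\!] \text{ by at most } d. \tag{4}
$$

### B. The upper bound and a quadratic form

Extend $c_k$ multilinearly to signed measures, and define

$$
B_Q(\nu,\nu')=2a\,c_2(\nu,\nu')+6b\,c_3(\nu,\nu',Q).
$$

**Lemma 1.** *Every trial satisfies $\Phi\le\mathcal P(Q)$. If $a>0$, the form $B_Q$ is positive definite.*

*Proof.* We use Ruelle's cascade in the following form [19, Theorem 2.9]. There are random positive weights $(v_\lambda)_{\lambda\in\mathbb N^r}$, with sum one, such that

$$
\ln[\![f]\!]=\mathbb E\ln\sum_\lambda v_\lambda f(x(\lambda))
$$

for every $f$ bounded away from $0$ and $\infty$. Here each literal is sampled along the tree with leaves $\mathbb N^r$, independently of the weights, and conditionally independently on different branches.

For leaves $\lambda^1,\dots,\lambda^n$, let $q(\nu)=\int\mathbb E[x(\lambda^1)\cdots x(\lambda^n)]\,d\nu$. Expanding the logarithm gives

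$$
c_k(\nu_1,\dots,\nu_k)=\sum_{n\ge1}\frac{\tau^n}{n}\,\mathbb E\sum_{\lambda^1,\dots,\lambda^n}v_{\lambda^1}\cdots v_{\lambda^n}\;q(\nu_1)\cdots q(\nu_k).
$$

Thus $B_Q(\nu,\nu)\ge0$, with equality only if all the moments $q(\nu)$ vanish.

These moments determine $\nu$. To see this, let $\mathcal A_0$ be the polynomials in $x$, and let $\mathcal A_{i+1}$ be the algebra on $\mathcal S_{i+1}$ generated by the integrals of members of $\mathcal A_i$. By induction and the Stone–Weierstrass theorem, each $\mathcal A_i$ is dense. The functions integrated in the moments $q(\nu)$ span $\mathcal A_r$.

The upper bound is the interpolation of [7,8], which we recall for the mixture. Put $\alpha_2=a$ and $\alpha_3=b$. At time $t\in[0,1]$, take for $k=2,3$ Poisson numbers of $k$-clauses of three kinds:

- clauses with $k$ real literals, with mean $t\alpha_kN$;
- clauses with one real literal and $k-1$ auxiliary ones, with mean $(1-t)k\alpha_kN$;
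- clauses with $k$ auxiliary literals, with mean $t(k-1)\alpha_kN$.

Give the pair $(S,\lambda)$ the weight $v_\lambda$ times the product of the factors $1-\tau x_1\cdots x_k$. For a real literal, $x$ is the indicator that it is false in $S$. The expected log partition function is $N\,\mathbb E\ln[\![z^F+z^T]\!]$ at $t=0$, and $\mathbb E\ln Z-N(ac_2+2bc_3)$ at $t=1$. Its derivative is

$$
-N\sum_k\alpha_k\sum_{n\ge1}\frac{\tau^n}{n}\,\mathbb E\big\langle \bar q^{\,k}-k\bar q\,q^{k-1}+(k-1)q^k\big\rangle .
$$

Here $\langle\cdot\rangle$ averages over $n$ Gibbs replicas, $q=q(Q)$, and $\bar q$ is the fraction of real literals false in all $n$ replicas. By convexity of $y^k$ on $[0,\infty)$, the derivative is nonpositive. ∎

### C. The saddle point

At fixed $\beta$, the Poisson series defining $\mathcal P$ and $\mathcal R$ can be differentiated term by term in $Q$. Adding one factor to a star lowers $\ln[\![z^F+z^T]\!]$ by the cost of a clause containing the output or its negation. For $\nu$ of total mass zero, this gives

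$$
D\mathcal P(Q)\,\nu=B_Q(Q-\mathcal RQ,\nu). \tag{5}
$$

**Lemma 2.** *Fix $\beta$, the Parisi parameters and $0<\alpha\le\alpha_c$. Then $\mathcal P$ has a minimizer $Q$. It satisfies $\mathcal RQ=Q$ and $c_3(Q,Q,Q)\le C$, where $C$ depends only on $p$.*

*Proof.* The functional is weakly continuous on a compact set, so a minimizer exists. Taking $\nu=\mathcal RQ-Q$ in (5) gives $B_Q(\nu,\nu)\le0$. Hence $\nu=0$.

Now keep $Q$ and $a$ fixed, and increase $b$ to $b'\le b+d$, where $d=\min\{b_1-p/(1-p),\,1/20\}$. The star receives no additional factor with probability $e^{-3(b'-b)}$, so $\mathcal R_{b'}Q\ge e^{-3d}Q$ as measures. Therefore

$$
\frac{\partial\mathcal P}{\partial b'}=2c_3(Q,Q,Q)-3c_3(\mathcal R_{b'}Q,Q,Q)\le-\tfrac12\,c_3(Q,Q,Q).
$$

At $b'=b+d$ the value is nonnegative, by Lemma 1 and (1). At $b'=b$ it is at most the value of the trivial trial, which is bounded. The bound on $c_3$ follows. ∎

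### D. Effective fields when the parameters have a gap

Suppose from now on that Theorem 2 fails for some $\mu$. Then there is a sequence of trials along which $\delta\to0$, $\beta\to\infty$, $a\to1$ and $b\to p/(1-p)$, with no parameter in $(\delta,\mu]$ and with

$$
\mathcal P(Q)\le\Phi+\delta. \tag{6}
$$

We may take each $Q$ to be the minimizer of Lemma 2. Limits refer to this sequence unless stated otherwise, and in limiting formulas $b=p/(1-p)$. Constants may depend on $p$ and $\mu$.

Call a step *outer* if its parameter is at most $\delta$, and *inner* if its parameter exceeds $\mu$. Let $[\![\cdot]\!]^\circ$ be the bracket over the inner steps only. It is a function of the surveys and the outer steps. By the *free law* we mean the law of these data without reweighting.

For a literal $x$, define

$$
A=-\ln[\![1-x]\!]^\circ,\qquad A'=-\ln[\![x]\!]^\circ,\qquad h=A-A'.
$$

We call $h$ its *field*. We have $A,A'\ge0$, and (3) gives $e^{-\mu A}+e^{-\mu A'}\ge1$. It follows that

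$$
A=h_++\min(A,A'),\qquad 0\le\min(A,A')\le\mu^{-1}e^{-\mu|h|}. \tag{7}
$$

The *message* of $k$ literals is $u=-\ln[\![1-\tau x_1\cdots x_k]\!]^\circ$. The factor in this bracket lies between $\max_i(1-x_i)$ and $e^{-\beta}+\sum_i(1-x_i)$. By (3),

$$
\max_i e^{-\mu A_i}\le e^{-\mu u}\le e^{-\mu\beta}+\sum_ie^{-\mu A_i}. \tag{8}
$$

By multiplicativity, the field of the output of a star is exactly

$$
\eta=\sum_{\text{factors of }z^T}u\;-\sum_{\text{factors of }z^F}u . \tag{9}
$$

Reweighting of the outer steps is negligible in the following sense. Let $y\in(0,y_{\max}]$ be a function of the surveys and the $o$ outer steps. With $m_0=0$, reweighting by $y$ has density

$$
\prod_{i\le o}\Big(\frac{y_i}{y_{i-1}}\Big)^{m_i}=y^{m_o}\prod_{0\le i<o}y_i^{-(m_{i+1}-m_i)}\ \ge\ \Big(\frac{y}{y_{\max}}\Big)^{\delta}. \tag{10}
$$

This density has mean one. If $\ln(y/y_{\max})$ is tight under the free law, it therefore tends to $1$ in $L^1$.

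**Lemma 3.** *Along a subsequence, the free law of $(A,A')$ converges, and so does the joint free law of the fields $h_1,h_2$ of two literals and their message $U$. The free laws of $h$ and $\eta$ have the same symmetric limit. In the limit, independent fields satisfy*

$$
\mathbb E\min(h_1,h_2,h_3)_+<\infty, \tag{11}
$$

*and $\chi(k)=\mathbb E(1-\cos kh)$ satisfies*

$$
-\ln(1-\chi(k))=2\,\mathbb E(1-\cos kA)+3b\,\mathbb E(1-\cos kU). \tag{12}
$$

*Proof.* Let $u$ be the message of three literals. Power means increase with their exponent, so Jensen's inequality gives

$$
C\ge c_3(Q,Q,Q)\ge-\delta^{-1}\ln\mathbb E e^{-\delta u}\ge\delta^{-1}\,\mathbb E(1-e^{-\delta u}).
$$

By (7) and (8), $u\ge\min(h_1,h_2,h_3,\beta)-\mu^{-1}\ln4$. Hence $\limsup\mathbb E\min(h_1,h_2,h_3,K)_+$ is bounded uniformly in $K$. As $h$ is symmetric, this proves that it is tight and that any limit satisfies (11). Tightness of $A$, $A'$ and $U$ follows from (7) and (8).

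The weight $z^F+z^T$ lies between $\prod(1-x)$ and $2$, where the product runs over the inputs of the star. So $\ln[\![z^F+z^T]\!]^\circ$ is tight. By (10) and $\mathcal RQ=Q$, the free laws of $h$ and $\eta$ differ by $o(1)$ in total variation.

Finally, (9) is a symmetric compound Poisson sum, and by (8) the message of a single literal differs from $A$ by $o(1)$ in probability. Taking characteristic functions gives (12). ∎

### E. The tail of the field distribution

In the limit law, put $F(y)=\mathbb P(h>y)$ and $D(H)=\int_0^HF(y)\,dy$. Thus $\mathbb E\min(|h|,H)=2D(H)$.

**Lemma 4.** *There are $c,C>0$ and $0<\kappa<\sqrt{12b}/\pi$ such that, for all large $H$,*

$$
c\ln H\le D(H)\le CH^\kappa .
$$

*Proof.* The pair $(A,A')$ is exchangeable and $A-A'=h$. We may therefore rewrite (12) as

$$
-\ln(1-\chi)-\chi=\zeta(k)+3b\,\mathbb E(1-\cos kU), \tag{13}
$$

where

$$
\zeta(k)=\mathbb E\big[(1-\cos kA)(1-\cos kA')+\sin kA\,\sin kA'\big].
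$$

By (7), $AA'$ is bounded. Hence $|\zeta(k)|\le C\min(k^2,1)$ and $\liminf_{k\to0}\zeta(k)/k^2\ge0$.

*Lower bound.* Two trivial literals give $U=\ln(4/3)$, and this has positive probability. So the right side of (13) is at least $ck^2$ for small $k$, while the left side is at most $\chi^2$. Thus $\chi(k)\ge c|k|$ for small $k$. The lower bound follows by taking expectations in

$$
\int_{1/H}^\infty(1-\cos kh)\,k^{-2}\,dk\le2\min(|h|,H).
$$

*Upper bound for $b\ge2/3$.* By (11), $F(y)\le Cy^{-1/3}$. We can take $\kappa=2/3$, since $2/3<\sqrt8/\pi$.

*Upper bound for $b<2/3$.* Put $\gamma=2-3b/2\in(1,2)$. Then $4-2^\gamma>4-2\gamma=3b$. Let

$$
\psi(y)=1-e^{-|y/H|^\gamma}.
$$

This is the average of $1-\cos ky$ when $Hk$ has the standard symmetric stable law of index $\gamma$. We will average (13) over this $k$.

For $0\le y\le y'$ we have

$$
\psi(y'+y)+\psi(y'-y)-2\psi(y')\le(2^\gamma-2)\,\psi(y). \tag{14}
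$$

To prove (14), write $\psi(y)=G(|y|^\gamma)$ with $G$ increasing and concave. The second difference $(y'+y)^\gamma+(y'-y)^\gamma-2y'^\gamma$ decreases with $y'$, so it is at most $(2^\gamma-2)y^\gamma$. By concavity, the left side of (14) is at most $(2^\gamma-2)y^\gamma G'(y'^\gamma)$, and $y^\gamma G'(y'^\gamma)\le G(y^\gamma)$.

The average of $(1-\cos ky)(1-\cos ky')$ equals $\psi(y)$ minus half the left side of (14). It is therefore at least $\frac12(4-2^\gamma)\psi(y)$. Put $h_*=\min(h_1,h_2)_+$. By the symmetry of $h$, the average of $\chi^2/2$ is at least $(4-2^\gamma)\mathbb E\psi(h_*)$. Since the left side of (13) is at least $\chi^2/2$, we obtain

$$
(4-2^\gamma)\,\mathbb E\psi(h_*)\le CH^{-\gamma}+3b\,\mathbb E\psi(U).
$$

By (7) and (8), $0\le U\le h_*+1/\mu$. Hence $\psi(U)\le(1+\epsilon)\psi(h_*)+C_\epsilon H^{-\gamma}$ for any $\epsilon>0$. Taking $\epsilon$ small gives $\mathbb E\psi(h_*)\le CH^{-\gamma}$, and so $F(H)^2\le CH^{-\gamma}$. We can take $\kappa=1-\gamma/2=3b/4$, which is less than $\sqrt{12b}/\pi$. ∎

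## III. TEST OF STABILITY

### A. An optimal trial cannot amplify information

Put $\Lambda=2a+6b$. A *link* acts on a literal $x$ as follows.

1. Form the factor $1-\tau x$ with probability $2a/\Lambda$. Otherwise form $1-\tau xx'$, with a fresh *side literal* $x'$ whose survey has law $Q$.
2. Multiply one of the two weights of a fresh star, chosen uniformly, by this factor.
3. Return the output of that star.

On measures of mass zero, the derivative $L$ of $\mathcal R$ at $Q$ is $\Lambda$ times the action of a link.

A *chain of length $j$* starts from a literal and applies $j$ links. It closes with a clause containing the last output, a second end literal and, with probability $6b/\Lambda$, a side literal. Its partition function $z^{(j)}$ satisfies

$$
\prod_{\text{leaves}}(1-x)\le z^{(j)}\le2^j. \tag{15}
$$

Write $B=B_Q$. If $\nu$ and $\nu'$ have mass zero, then

$$
B(L^j\nu,\nu')=-\Lambda^{j+1}\iint\mathbb E\ln[\![z^{(j)}]\!]\;d\nu\,d\nu', \tag{16}
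$$

where the integrals run over the surveys of the two ends. The normalization of the last output drops out of (16), because it does not depend on the second end. For $j=1$ the right side is symmetric in $\nu,\nu'$, so $L$ is symmetric with respect to $B$.

Fix $0<R<H$ and put $w=7/\mu$. A *probe* is a literal with

$$
\ln\frac{x}{1-x}=y+w\omega ,
$$

where $y$ is uniform on $(R,H)$ and $\omega=\pm1$ is a fair bit. Place independent probes at the two ends of a chain. Given everything except their bits and the inner steps, define

$$
W(\omega,\omega')=\big([\![z^{(j)}]\!]^\circ\big)^\mu .
$$

By (4), the four values of $W$ have ratios at most $e^{28}$. Let $I_j\in[0,\ln2]$ be the mutual information of $\omega$ and $\omega'$ under the law proportional to $W$.

**Lemma 5.** *For all fixed $R$, $H$ and $t\ge0$, with expectations taken under the free law,*

$$
\limsup\ \sum_{j\ge0}e^{-t}\frac{t^j}{j!}\,\Lambda^{j+1}\,\mathbb EI_j\le(2+6b)\ln2 .
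$$

*Proof.* Fix $\theta\in(1/2,1)$. Insert two new steps, with parameters $\theta\mu$ and $\mu$, between the outer and the inner ones. Regard $Q$ as a trial in which nothing is drawn at these steps. This changes neither $\mathcal P(Q)$ nor the equation $\mathcal RQ=Q$.

For $m\in\{\theta\mu,\mu\}$, consider a probe whose $y$ is drawn with its survey and whose bit is drawn at the step with parameter $m$. Let $\nu_m$ be the law of its survey, minus the point mass at the trivial survey. For any $\nu$ of mass zero, write

$$
\nu^t=e^{t(L-1)}\nu,\qquad g_\nu(t)=B(\nu^t,\nu)=B(\nu^{t/2},\nu^{t/2})\ge0 .
$$

*Step 1: the second variation.* For $0\le\epsilon\le e^{-2a-3b}$, the measure $Q+\epsilon\nu_m$ is a probability law. So is

$$
Q_\epsilon=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\,\mathcal R^j(Q+\epsilon\nu_m).
$$

Its derivative at $\epsilon=0$ is $\nu_m^t$. By (5), the first variation of $\mathcal P$ at $Q$ vanishes in every direction, and

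$$
\mathcal P(Q_\epsilon)=\mathcal P(Q)+\frac{\epsilon^2}2\,B\big((1-L)\nu_m^t,\nu_m^t\big)+O(\epsilon^3). \tag{17}
$$

The remainder is uniform along our sequence, for bounded $t$. To see this, realize each literal of law $Q_\epsilon$ as the output of a tree of stars of Poisson$(t)$ depth. The leaves have law $Q$, and each trivial leaf is independently replaced by a probe with probability $\epsilon/Q(\text{trivial})$.

Each term of (2) is then the expectation of the log bracket of a tree, minus the log brackets of its main subtrees. By (4), one replacement changes this quantity by at most $2(H+w)$. The third derivative in $\epsilon$ is thus bounded by a constant times the third moment of the number of leaves. This bound depends neither on $\beta$ nor on the depth of the trial.

By Lemma 1 and (6), $\mathcal P(Q_\epsilon)\ge\mathcal P(Q)-\delta$. The quadratic form in (17) equals $-g_{\nu_m}'(2t)$. Taking $\epsilon=\delta^{1/3}$ gives $g'_{\nu_m}\le o(1)$, uniformly on bounded intervals. Also $g_{\nu_m}(0)\le2\Lambda(H+w)$, by (4) and (16). Hence $\limsup g_{\nu_m}(t)$ is bounded independently of $t$.

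*Step 2: the difference of the two probes.* Put $\nu=\nu_{\theta\mu}-\nu_\mu$. By the triangle inequality for $B$, $\limsup g_\nu(t)$ is also bounded independently of $t$. The Cauchy–Schwarz inequality gives $g_\nu(t)^2\le g_\nu(0)g_\nu(2t)$. By iteration,

$$
g_\nu(t)\le g_\nu(0)^{1-2^{-i}}\,g_\nu(2^it)^{2^{-i}}.
$$

As $i$ is arbitrary, we conclude that

$$
\limsup g_\nu(t)\le\limsup g_\nu(0). \tag{18}
$$

*Step 3: evaluation.* In (16), the measure $\nu\otimes\nu$ gives four terms, according to the steps at which the two bits are drawn. After averaging over the inner and the new steps, their log brackets are $1/\mu$ times

$$
\tfrac1\theta\ln\mathbb E_{\omega\omega'}W^\theta,\qquad
\tfrac1\theta\ln\mathbb E_\omega(\mathbb E_{\omega'}W)^\theta,\qquad
\tfrac1\theta\ln\mathbb E_{\omega'}(\mathbb E_{\omega}W)^\theta,\qquad
\ln\mathbb E_{\omega\omega'}W .
$$

They carry the signs $+,-,-,+$.

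At $\theta=1$ all four agree. The derivatives of the first three at $\theta=1$ are the relative entropies, with respect to fair bits, of the law proportional to $W$ and of its two marginals. The signed sum of the four expressions is therefore $-(1-\theta)I_j+O((1-\theta)^2)$, with an absolute constant.

It remains to average over the outer steps. The four log brackets differ by at most $4w$. Reweight the outer steps by the fourth bracket, whose logarithm is tight by (15). By (10), the density tends to $1$ in $L^1$. Moreover, for bounded $Y$, the outer log bracket of $e^Y$ differs from the mean of $Y$ by $O(\delta)$. So the outer average of each difference may be replaced by its free expectation, with error $o(1)$.

The $j$th term of (16) is $O(\Lambda^{j+1})$, so we may sum over $j$:

$$
g_\nu(t)=\frac{1-\theta}{\mu}\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\Lambda^{j+1}\mathbb EI_j+O_t\big((1-\theta)^2\big)+o(1).
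$$

Insert this in (18), divide by $1-\theta$, and let $\theta\uparrow1$. The lemma follows from $I_0\le\ln2$. ∎

### B. Counting the chains that transmit

From now on $H$ is large and $R=(6/\mu)\ln H$. On $L^2(R,H)$, with functions extended by zero, define

$$
(\mathsf Pf)(\xi)=\mathbb E\big[f(\xi+h)+f(-\xi+h)\big],\qquad V(\xi)=1+3b\,F(\xi+R),
$$

where $h$ has the limit law. The operator $\mathsf P$ is bounded and symmetric, and it preserves positivity.

**Lemma 6.** *There is $c>0$ such that, for all large $H$ and all $j\le H^2$,*

$$
\liminf\ \Lambda^{j+1}\mathbb EI_j\ge cH^{-2}\,\big\langle 1,(V\mathsf P)^j1\big\rangle .
$$

*Proof.* Let $y,y'$ be the positions of the two probes. Let $\eta_i$ be the sum (9) for the $i$th star, without the extra factor. Let $\sigma_i=+1$ if that factor multiplies $z^T$, and $\sigma_i=-1$ otherwise. Define a walk by

$$
\xi_0=y,\qquad \xi_i=\sigma_i\xi_{i-1}+\eta_i .
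$$

Call the chain *good* if:

- $\xi_i\in(R,H)$ for all $0\le i\le j$;
- whenever link $i$ has a side literal, its field exceeds $\xi_{i-1}+R$;
- the closing clause has no side literal, and $|y'-\xi_j|<1$.

Let $h_i(\omega)$ be the field after $i$ links. We claim that, in a good chain with $\beta\ge H+R$,

$$
\big|h_i(\omega)-\xi_i-\sigma_1\cdots\sigma_i\,w\omega\big|\le\frac{2i}{\mu H^3}\le1 . \tag{19}
$$

This holds for $i=0$. Suppose it holds for some $i<j$. For large $H$, the field $h_i$ is at least $R/2$, and both $\beta$ and any side field of the next link exceed it by at least $R/2$. Since $e^{-\mu R/2}=H^{-3}$, (7) and (8) show that the next message is within $2/(\mu H^3)$ of $h_i$. Equation (9) now gives (19) for $i+1$.

Let $u(\omega,\omega')$ be the message of the two literals in the closing clause. By (7), (8) and (19), it is within $3/\mu$ of

$$
\xi_j+w\min(\sigma_1\cdots\sigma_j\,\omega,\ \omega').
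$$

Also $\ln W$ equals $-\mu u$ plus a function of $\omega$ alone. Hence

$$
\Big|\sum_{\omega,\omega'}\omega\omega'\ln W(\omega,\omega')\Big|\ge2\mu w-12=2 .
$$

This sum vanishes for independent bits. Since the ratios of $W$ are bounded, compactness gives $I_j\ge c_0$ on every good chain, for an absolute constant $c_0>0$.

The conditions defining a good chain are open, so by Lemma 3 we may bound its probability from below using the limit law. After multiplication by $\Lambda$, each choice of $\sigma_i$ has weight $1+3bF(\xi_{i-1}+R)=V(\xi_{i-1})$. The closing clause has weight $2$. The density of $y$ is at least $1/H$, and so is the conditional probability that $|y'-\xi_j|<1$. Multiplying these factors proves the lemma. ∎

### C. An unstable mode

Let $\mathsf A=V^{1/2}\mathsf PV^{1/2}$.

**Lemma 7.** *There are arbitrarily large $H$ for which some $f\in L^2(R,H)$ satisfies*

$$
0\le f\le V^{-1/2}\ln H,\qquad 1\le\|f\|^2\le2H,\qquad\langle f,\mathsf Af\rangle\ge\|f\|^2+1 .
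$$

*Proof.* In this proof, limits are taken as $\ell=\ln H\to\infty$. Put

$$
Y(\ell)=\frac12\int_0^HF(y)\ln^2\frac Hy\,dy,\qquad\text{so that}\qquad Y''(\ell)=D(H).
$$

By Lemma 4, $Y\ge c\ell^3$. Since $F(y)\to0$, we have $D(2R)=o(R)=o(\ell)$. Thus

$$
\ell^2\big(1+D(2R)\big)=o(Y). \tag{20}
$$

Choose $\kappa'$ with $\kappa<\kappa'<\sqrt{12b}/\pi$. There are arbitrarily large $\ell$ with

$$
Y''\le\kappa'^2Y. \tag{21}
$$

Otherwise $Y'+\kappa'Y$ would grow at least like $e^{\kappa'\ell}$, contrary to the upper bound in Lemma 4.

Let $\varphi_0(y)=\ln_+(H/|y|)$ and $\varphi=\varphi_0\mathbf 1_{|y|>R}$. Take $f=V^{-1/2}\varphi$ on $(R,H)$. The first two requirements hold for large $H$, since $\int_0^H\varphi_0^2=2H$. For the third, we have

$$
\langle f,\mathsf Af\rangle-\|f\|^2=\int_R^H\Big(1-\frac1V\Big)\varphi^2\,dy-\mathcal E(\varphi), \tag{22}
$$

where

$$
\mathcal E(\varphi)=\frac14\,\mathbb E\int_{\mathbb R}\big(\varphi(y+h)-\varphi(y)\big)^2dy .
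$$

*The gain.* Uniformly on $(R,H)$, we have $1-1/V=(3b-o(1))F(y+R)$. Furthermore,

$$
\int_R^HF(y+R)\ln^2\frac Hy\,dy\ge\int_{2R}^HF(y)\ln^2\frac Hy\,dy\ge2Y-C\ell^2\big(1+D(2R)\big).
$$

By (20), the integral in (22) is at least $(6b-o(1))Y$.

*The loss.* We use the identity

$$
\int_{\mathbb R}\big(\ln|y+h|-\ln|y|\big)^2dy=\pi^2|h|,
$$

which follows from Plancherel's theorem. Truncation does not increase differences, and $\varphi_0\ge0$ has $\int_{\mathbb R}\varphi_0^2=4H$. Hence

$$
\int_{\mathbb R}\big(\varphi_0(y+h)-\varphi_0(y)\big)^2dy\le\min(\pi^2|h|,8H)\le\pi^2\min(|h|,H).
$$

It follows that $\mathcal E(\varphi_0)\le\frac{\pi^2}2Y''$.

With $\ell_1=\ln(H/R)$, we have $\varphi=\min(\varphi_0,\ell_1)-\ell_1\mathbf 1_{[-R,R]}$. The first function has energy $\mathcal E$ at most $\mathcal E(\varphi_0)$. The second has energy $\ell_1^2D(2R)=o(Y)$. For $\ell$ satisfying (21), the triangle inequality for $\mathcal E^{1/2}$ gives

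$$
\mathcal E(\varphi)\le\Big(\frac{\pi^2\kappa'^2}2+o(1)\Big)Y .
$$

Since $\pi^2\kappa'^2/2<6b$ and $Y\to\infty$, the right side of (22) tends to infinity along these $\ell$. ∎

*Proof of Theorem 2.* Take $H$ and $f$ from Lemma 7, and let $j$ be the largest even integer not exceeding $H^2$. We use $V\ge1$, the fact that $\mathsf A$ preserves positivity, and Jensen's inequality for the spectral measure of $f$:

$$
\big\langle1,(V\mathsf P)^j1\big\rangle=\big\langle V^{1/2},\mathsf A^jV^{-1/2}\big\rangle\ge\frac{\langle f,\mathsf A^jf\rangle}{\ln^2H}\ge\frac1{\ln^2H}\Big(1+\frac1{2H}\Big)^j .
$$

In Lemma 5 take $t=j$ and keep only the $j$th term, whose Poisson weight is at least $c/H$. By Lemma 6,

$$
(2+6b)\ln2\ \ge\ \frac{c}{H^3\ln^2H}\Big(1+\frac1{2H}\Big)^{H^2-2}.
$$

The right side tends to infinity with $H$. This contradiction shows that the sequence assumed in Section II.D cannot exist. ∎

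### D. Comments

Both restrictions on $p$ enter the proof at identifiable places. The condition $p<p_0$ leaves room for a few more 3-clauses in Lemma 2, and this keeps the fields finite. The condition $p>0$ supplies the gain $6bY$ in Lemma 7. At $p=0$ there is no gain, in agreement with the exactness of the RS entropy for 2-SAT [5].

For $0<p<p_0$, the RS entropy at the threshold considered in [1] is therefore a strict upper bound, and so is each of its finite RSB refinements. The 3-clauses leave the threshold where 2-SAT puts it, but they make the number of steps needed for the entropy diverge as that threshold is approached. For $0<p<2/5$, the unit clause algorithm still succeeds with probability bounded away from zero at every fixed $\alpha<\alpha_c$ [3]. A need for arbitrarily many steps thus does not by itself make the search for a solution costly.

The argument gives no numerical value for $\delta_r$, and it does not cover $p\ge p_0$. It proves that infinitely many steps are needed at $\alpha_c$, but it leaves open whether they are already needed at some fixed $\alpha<\alpha_c$.
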